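\documentclass[amssymb,amsmath,nofootinbib]{revtex4}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{Uniform Approximation of the Monomer-Dimer Model\\ Requires Exponentially Many Determinants of Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chernyak and Chertkov wrote the partition function of the Monomer-Dimer (MD) model as an exponentially long series of determinants, and suggested truncating the series to obtain an approximation. We prove unconditional lower bounds on the length of approximate series of this kind. For a box of $n$ sites we show that: (a) on the triangular lattice, a sum of determinants or Pfaffians of order $O(n)$, with arbitrary entries affine in the weights, needs $e^{\Omega(n)}$ terms to reproduce the partition function within a factor $e^{o(n)}$ at all positive weights; (b) on the square and hypercubic lattices the same holds for determinants of any order, and already for monomer weights taking two values, provided each monomer weight enters through one diagonal element; (c) in the setting of (b), with independent identically distributed monomer weights, every series of subexponential length is almost orthogonal to the partition function. The bounds do not cover series that are chosen anew for each value of the weights.
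\end{abstract}

\maketitle

A model that is not free can often be written as a sum of free-fermion models. The dimer model is one Pfaffian on a planar graph \cite{Kas} and a combination of $4^g$ Pfaffians in genus $g$ \cite{GL,Tes}. Monomers on the boundary of a planar graph still fit into one Pfaffian \cite{GJL}, whereas monomers in the bulk make the problem $\#P$-hard \cite{Jer}. For the general Monomer-Dimer (MD) model on a graph ${\cal G}$, with monomer weights $H_{aa}$ and dimer weights $-H_{ab}H_{ba}$, Chernyak and Chertkov \cite{CC} gave two such sums,
\begin{equation}
Z=\big\langle\det H({\bm\sigma})\big\rangle_{\bm\sigma}
=\sum_{\gamma}\det\big(H|_{{\cal G}\setminus\gamma}\big)\prod_{(a,b)\in\gamma}(-H_{ab}).
\label{CCseries}
\end{equation}
The first is an average over a $\mathbb Z_2$ gauge field, which in its symmetric form goes back to Godsil and Gutman \cite{GG}. The second runs over collections $\gamma$ of disjoint oriented cycles. Both have exponentially many terms. It was proposed in \cite{CC} to truncate the second sum, and the efficiency of the resulting approximation was left open.

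A failure of one truncation would say little. One could reweight the terms, change the gauge group, add auxiliary fermions, or use dense complex matrices unrelated to the graph. The underlying question is whether \emph{any} short series of determinants approximates the MD model. We answer it in the negative in two settings, each of which contains every fixed truncation and reweighting of Eq.~(\ref{CCseries}). Below $n$ is the number of sites.
\begin{itemize}
\item On the triangular lattice, consider a sum of $r$ determinants or Pfaffians of order $O(n)$, whose entries are arbitrary complex affine functions of the weights. If the sum is within a factor $K$ of $Z$ at all positive weights, then $rK^4\ge e^{cn}$. (See Theorem \ref{thm:affine}.)

\item On the square or a hypercubic lattice, let the dimer weights equal one and let the monomer weights be independent and identically distributed, with positive mean and finite positive variance. Consider a sum of $r$ determinants of any order, in which each monomer weight is added to at most one diagonal element. Its squared normalized overlap with $Z$ is at most $re^{-cn}$. (See Theorem \ref{thm:local}.)
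\end{itemize}

The exponent $n$ is of the right order, by Eq.~(\ref{CCseries}). In two dimensions it is much larger than the exponent $\sqrt n$ of the transfer matrix method. No complexity assumption is used, and the second result holds at bounded weights, where $Z$ has an efficient deterministic approximation algorithm \cite{BGKNT} (see \cite{YZ} for unbounded degrees). The obstruction therefore belongs to determinant series and not to the counting problem. In both results one series has to serve for a whole family of weights. Matrices that depend on the weights in another way, e.g. through a fixed point of Belief Propagation, are not covered.

The closest earlier results are of three kinds. First, exponential lower bounds are known for exact sums of Pfaffians that differ by the signs of the edges \cite{LM,PS}; see also \cite{JML}. Second, Wei, Wu, Liu and Liu \cite{WWLL} and Reardon-Smith \cite{RS} proved exponential bounds, including approximate ones, on the fermionic Gaussian rank. There a binary index is the occupation of one mode, whereas a monomer weight multiplies a product of two Grassmann variables, and this allows more. Their basic hard state, a product of copies of $|0000\rangle+|1111\rangle$, corresponds to a product of polynomials $1+w_1w_2w_3w_4$, which is a single determinant with the weights on the diagonal. Third, algebraic complexity theory provides polynomial lower bounds on the order of one determinant with affine entries \cite{MR,She,KV,OAI}, bounds for one determinant in which each variable occurs few times \cite{AJ,HJ}, and bounds for sums of very small branching programs \cite{BDS}. These concern exact representations or their limits, and do not address a multiplicative error.

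Our proofs show that a short series has a coefficient matrix of small rank, and then find inside the MD model a polynomial for which this matrix is a permutation matrix. Several ideas are borrowed. The hard polynomial is a version of the indexing functions used in Nechiporuk's method \cite{Nec}. Lemma \ref{lem:affine} uses the shifted partial derivatives of \cite{Kay,GKKS}, whose limitations for a single determinant are analyzed in \cite{ELSW}. The gadgets use changes of basis on edges \cite{Val}. The gadgets need complex weights, at which an approximation carries no information. We get around this by adapting three devices of quantum information theory: local filtering \cite{BBPS}, preparing many gadgets and using one that succeeded \cite{KLM}, and cutting wires out of a planar code by measurements \cite{BR}.

Section \ref{sec:series} states the theorems and proves the rank bounds. Section \ref{sec:selector} introduces the hard polynomial, whose construction is given in Appendix \ref{sec:app}. The theorems are proved in Sections \ref{sec:tri} and \ref{sec:random}, and Section \ref{sec:sum} lists what remains open.

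\section{Determinant Series and Their Coefficients}
\label{sec:series}

\subsection{Monomer-Dimer Model and Gaussian Terms}

The MD partition function of a graph is the sum over its matchings $\pi$,
\begin{equation}
Z=\sum_{\pi}\ \prod_{e\in\pi}w_e\prod_{a\ {\rm unmatched}}w_a .
\end{equation}
A \emph{Gaussian term of order $m$} is a complex multiple of a Berezin integral $\int{\cal D}{\bm\theta}\,e^{Q}$ over $2m$ Grassmann variables. Here $Q$ is a quadratic form in ${\bm\theta}$ whose coefficients are complex affine functions of some ordinary variables. Thus a term is a multiple of the Pfaffian of a $2m\times2m$ matrix with affine entries, and the determinant of an $m\times m$ matrix is a special case. A term can always be padded to a larger order. We call a term \emph{site-local} if
\begin{equation}
Q=Q_0+\sum_a w_a\,\xi_a\eta_a,
\label{local}
\end{equation}
where $w_a$ are the variables, and the quadratic form $Q_0$ and the linear forms $\xi_a,\eta_a$ have constant coefficients. An example is the determinant of any constant matrix with the $w_a$ added to some of its diagonal elements, each $w_a$ at most once.

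We say that a complex number $F$ is \emph{within a factor $K$} of $Z\ge0$ if
\begin{equation}
|F|\le KZ\quad\mbox{and}\quad {\rm Re}\,F\ge Z/K .
\label{within}
\end{equation}
For real $F$ this has the usual meaning. The triangular box is the graph on $\{1,\dots,L\}^2$ with edges in the directions $(1,0)$, $(0,1)$ and $(1,-1)$.

\begin{theorem}
\label{thm:affine}
For every $C\ge1$ there are $c>0$ and $n_0$ with the following property. Let $Z$ be the MD partition function of the triangular box with $n\ge n_0$ sites, monomer weights $w_a$ and dimer weights $w_e=t_e^{\kappa}$, where $\kappa$ is $1$ or $2$. Let $F$ be a sum of $r$ Gaussian terms of order at most $Cn$ in the variables $w_a,t_e$. If $F$ is within a factor $K$ of $Z$ at all positive values of the variables, then
\[
rK^4\ge e^{cn}.
\]
\end{theorem}

The two values of $\kappa$ accommodate the choices $(H_{ab},H_{ba})=(t_e,-1)$ and $(t_e,-t_e)$ in Eq.~(\ref{CCseries}). Every term there has order $n$, since the factors along the cycles can be placed in $1\times1$ blocks. By fixing the extra weights at $0$ or $1$, the theorem extends to any graph that contains a triangular box on a fixed fraction of its vertices, e.g. to the complete graph.

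\begin{theorem}
\label{thm:local}
For every integer $\nu\ge2$ and all $\mu,\sigma>0$ there are $c>0$ and $n_0$ with the following property. Let $Z$ be the MD partition function of the box $\{1,\dots,L\}^\nu\subset\mathbb Z^\nu$ with $n\ge n_0$ sites and unit dimer weights. Let the monomer weights be independent real random variables with mean $\mu$ and variance $\sigma^2$. Then every sum $F$ of $r$ site-local terms, of any order, satisfies
\[
\big|\mathbb E\,ZF\big|^2\le re^{-cn}\;\mathbb E Z^2\;\mathbb E|F|^2 .
\]
\end{theorem}

It follows that $\mathbb E|Z-F|^2\ge(1-re^{-cn})\,\mathbb EZ^2$. In mean square, a series of subexponential length does hardly better than zero. It also follows that $rK^4\ge e^{cn}$ if $F$ is within a factor $K$ of $Z$ whenever each monomer weight takes one of two given distinct positive values. The two values may be arbitrarily close, with $c$ depending on them.

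Let ${\cal A}(r,m)$ be the closure, under convergence of coefficients, of the set of sums of $r$ Gaussian terms of order $m$. Let ${\cal L}(r)$ be the closure of the set of sums of $r$ site-local terms. Both classes are preserved by scalar multiplication and by substituting a constant for a variable. If $F$ has degree at most $j$ in $w$, they are also preserved by taking the coefficient of $w^j$, which is the limit of $w^{-j}F$ as $w\to\infty$. We call compositions of these operations \emph{reductions}. In particular, if $F=\alpha+\beta w$ has degree at most one in $w$, then every map
\begin{equation}
\alpha+\beta w\ \mapsto\ \lambda_0\alpha+\lambda_1\beta,\qquad \lambda_0,\lambda_1\in\mathbb C,
\label{reduction}
\end{equation}
is a reduction. The class ${\cal A}(r,m)$ is in addition preserved by identifying variables.

Suppose that some of the variables, denoted by $y$, are distinguished. Arrange coefficients of $F$ in a matrix whose rows are labelled by the monomials of degree $k$ in $y$, and whose columns are labelled by all monomials in the other variables. We denote the rank of this matrix by $R_k(F)$. Both of our bounds on $R_k$ come from integration by parts,
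\begin{equation}
\int{\cal D}{\bm\theta}\,(\partial_iQ)\,g\,e^{Q}=-\int{\cal D}{\bm\theta}\,(\partial_ig)\,e^{Q},
\qquad \partial_i=\partial/\partial\theta_i ,
\label{parts}
\end{equation}
which holds for every element $g$ of the Grassmann algebra.

\subsection{Site-Local Series}

\begin{lemma}
\label{lem:local}
Let $F\in{\cal L}(r)$ be a polynomial in $y$ and $x_1,\dots,x_s$, and let $1\le k\le s$. Then $R_k(F)\le r\,(es/k)^{2k}$.
\end{lemma}

\pf
Rank is subadditive, and an upper bound on rank survives limits. So we may take a single term (\ref{local}) and assume that $Q_0$ is nondegenerate. The entries of the matrix are $\int{\cal D}{\bm\theta}\,ab\,e^{Q_0}$. Here $a$ has degree $2k$ and depends on the row only. The element $b$ depends on the column only, and belongs to the algebra $B$ generated by the $2s$ linear forms attached to $x_1,\dots,x_s$.

The forms $\partial_iQ_0$ span all linear forms. We can therefore remove the linear factors of $a$ one at a time with Eq.~(\ref{parts}) and the Leibniz rule. By induction on the degree of $a$,
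\[
\int{\cal D}{\bm\theta}\,ab\,e^{Q_0}=\int{\cal D}{\bm\theta}\,(\Delta_ab)\,e^{Q_0},
\]
where $\Delta_a$ is a differential operator with constant coefficients, of order at most $2k$, independent of $b$. Choose coordinates in which $B$ is generated by at most $2s$ of the $\theta_i$. Derivatives in the other coordinates annihilate $B$. Hence the restrictions of the $\Delta_a$ to $B$ span a space of dimension at most $\sum_{j\le2k}\binom{2s}{j}\le(es/k)^{2k}$.
\qed

\subsection{Series with Arbitrary Affine Entries}

When a variable can occur in every entry of a matrix, there is no small algebra $B$. The next lemma shows that a similar bound holds if the \emph{sum} depends on the $x_i$ only through their $d$-th powers. In effect the order $m$ is divided by $d$. Nothing of the kind is assumed about the individual terms.

\begin{lemma}
\label{lem:affine}
Let $F\in{\cal A}(r,m)$ be a polynomial in $y$ and $x_1,\dots,x_s$ in which every exponent of every $x_i$ is divisible by $d\ge10$. Let $2\le2k\le s$ and $m\le\rho dk$ with $\rho\ge1$. Then
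\[
R_k(F)\le 2r\,(3/2)^s\,(e^3\rho)^{2k}.
\]
\end{lemma}

\pf
Put $D=\lfloor(d-1)s/2\rfloor$, and let $P_D$ be the space of polynomials in $x$ of degree at most $D$. Let $V(F)$ be the span of the polynomials in $x$ that multiply the monomials of degree $k$ in $y$. Its dimension is $R_k(F)$. Let $W(F)$ be the span of the products $P_D\cdot V(F)$.

The spaces $x^\alpha V(F)$ with $\alpha\in\{0,\dots,d-1\}^s$ are independent, because their exponents lie in different residue classes modulo $d$. By the symmetry $\alpha_i\mapsto d-1-\alpha_i$, at least half of these $x^\alpha$ belong to $P_D$. Thus
\begin{equation}
\dim W(F)\ge\tfrac12\,d^{\,s}R_k(F).
\label{Wlower}
\end{equation}

For an arbitrary polynomial $F$, the number $\dim W(F)$ is the rank of a matrix that depends linearly on $F$. It therefore suffices to bound it for one Gaussian term and multiply by $r$. Let $Q$ be the quadratic form of this term at $y=0$. Write $\Lambda^j$ for the Grassmann polynomials of degree $j$ with constant coefficients, and put
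\[
W_j(Q)={\rm span}\Big\{g\int{\cal D}{\bm\theta}\,a\,e^{Q}\ :\ g\in P_D,\ a\in\Lambda^0\oplus\dots\oplus\Lambda^j\Big\},
\qquad W_{-1}(Q)=0 .
\]
Each factor of $y$ brings down an element of $\Lambda^2$, so $W$ of the term lies in $W_{2k}(Q)$.

Integration maps $P_D\otimes\Lambda^j$ onto $W_j(Q)/W_{j-1}(Q)$. By Eq.~(\ref{parts}), it annihilates the image of
\[
\Psi_j(Q):\ P_{D-1}\otimes\mathbb C^{2m}\otimes\Lambda^{j-1}\to P_D\otimes\Lambda^j,
\qquad g\otimes e_i\otimes a\mapsto g\,(\partial_iQ)\,a ,
\]
where $\Psi_0=0$. Consequently
\begin{equation}
\dim W_{2k}(Q)\le\sum_{j=0}^{2k}\dim{\rm coker}\,\Psi_j(Q).
\label{coker}
\end{equation}

The forms $Q$ with coefficients affine in $x$ make up a vector space. On this space $\dim W_{2k}(Q)$ and the ranks of the $\Psi_j(Q)$ are ranks of matrices with polynomial entries. They all attain their maxima at a generic point $Q^*$. At $Q^*$ the left-hand side of Eq.~(\ref{coker}) is as large as possible and the right-hand side is as small as possible. Hence Eq.~(\ref{coker}) remains true when its two sides are evaluated at \emph{different} forms. On the right we choose
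\[
Q^\sharp=\sum_{i=1}^m l_i(x)\,\theta_{2i-1}\theta_{2i},
\]
with homogeneous linear functions $l_i$, any $s$ or fewer of which are independent.

For $S\subset\{1,\dots,2m\}$ let $I(S)$ be the set of $i$ such that $S$ meets $\{2i-1,2i\}$. The image of $\Psi_j(Q^\sharp)$ is the sum of the spaces $l_iP_{D-1}\otimes\theta^S$ over $|S|=j$ and $i\in I(S)$. We have $|I(S)|\le2k\le s$. The contribution of $S$ to the cokernel is thus the space of polynomials of degree at most $D$ in $s-|I(S)|$ variables. Its dimension is
\[
\binom{D+s-|I(S)|}{s-|I(S)|}\le\binom{D+s}{s}p^{|I(S)|},\qquad p=\frac{s}{D+s}\le\frac2d .
\]
The sum over $S$ is estimated by a generating function,
\[
\sum_{|S|\le2k}p^{|I(S)|}\le\rho^{2k}\sum_S\rho^{-|S|}p^{|I(S)|}
=\rho^{2k}\big(1+p(2\rho^{-1}+\rho^{-2})\big)^m\le\rho^{2k}e^{3pm/\rho}\le(e^3\rho)^{2k}.
\]
Finally, $\binom{D+s}{s}\le\big(e(d+1)/2\big)^s\le(3d/2)^s$ for $d\ge10$. So $\dim W(F)\le r(3d/2)^s(e^3\rho)^{2k}$, and comparison with Eq.~(\ref{Wlower}) proves the lemma.
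\qed

\section{Monomer-Dimer Model as a Selector}
\label{sec:selector}

\subsection{Selector Graph}

We consider graphs with $\ell$ dangling edges, called ports. A port has one endpoint in the graph. For $v\in\{0,1\}^\ell$, let $g_v$ be the MD partition function with unit dimer weights, subject to the condition that port $i$ is occupied exactly when $v_i=1$. It is a polynomial of degree at most one in each monomer weight.

\begin{lemma}
\label{lem:selector}
For every $\ell\ge2$ there is a graph $\Gamma_\ell$ with $\ell$ ports and the following properties.
\begin{enumerate}
\item Together with the outer ends of its ports, it is an induced subgraph of $\mathbb Z^2$ contained in a rectangle. Only these outer ends lie on the top side of the rectangle, and they are at mutual distances at least $5$.
\item It has $2^\ell$ marked vertices, with monomer weights $y_u$, $u\in\{0,1\}^\ell$. There are complex values $z_a^*$ of the remaining monomer weights $z_a$, and a constant $\lambda\ne0$, such that
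\begin{equation}
g_v(z^*,y)=\lambda\,y_v\qquad\mbox{for all }v\in\{0,1\}^\ell .
\label{selector}
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{sec:app}. We call $\Gamma_\ell$ the \emph{selector}, since the state of the ports selects one of the variables $y_u$. A selector multiplies the rank $R_k$ by $2^\ell$. For $s=\ell k$, Lemma \ref{lem:local} allows only a factor $(e\ell)^2$ per selector, and Lemma \ref{lem:affine} only $(3/2)^\ell(e^3\rho)^2$.

\subsection{From Rank to Overlap}

The \emph{coefficient product} of polynomials is the Hermitian product in which the monomials are orthonormal.

\begin{lemma}
\label{lem:overlap}
Let $Y$ be a multiple of $\prod_{j=1}^k\sum_{u\in\{0,1\}^\ell}y_{j,u}\,\chi_{j,u}$. Here, for each $j$, the $\chi_{j,u}$ are distinct monomials in variables other than $y$, and different $j$ use disjoint sets of variables. Then every polynomial $F$ satisfies, in the coefficient product,
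\[
|\langle Y,F\rangle|^2\le2^{-\ell k}R_k(F)\,\|Y\|^2\|F\|^2 .
\]
\end{lemma}

\pf
Take the multiple to be one, so that $\|Y\|^2=2^{\ell k}$. Let $\Phi$ be the square matrix of the coefficients of $\prod_jy_{j,u_j}\chi_{j,v_j}$ in $F$, with rows $(u_j)$ and columns $(v_j)$. Then $\langle Y,F\rangle={\rm tr}\,\Phi$, and $\Phi$ has rank at most $R_k(F)$. The modulus of the trace is at most the sum of the singular values, so $|{\rm tr}\,\Phi|^2\le R_k(F)\,{\rm tr}\,\Phi^\dagger\Phi\le R_k(F)\|F\|^2$.
\qed

If $F$ were equal to $Z$, we could now substitute $z=z^*$ in many disjoint selectors. For an approximation this fails, because the cancellations behind Eq.~(\ref{selector}) amplify the error by a constant factor per selector. Instead we split the inner product itself into a sum of forms. Almost all the norm of $Z$ will be carried by forms in which the substitution occurs in many selectors, although the positions of these selectors vary from one form to another.

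Suppose that $\langle\cdot,\cdot\rangle=\sum_\omega\langle\cdot,\cdot\rangle_\omega$ is a finite sum of positive semidefinite Hermitian forms. We call $\omega$ an \emph{outcome}, and give it the probability $\|Z\|_\omega^2/\|Z\|^2$. Splitting the forms further does not change the probabilities of the coarser outcomes.

\begin{lemma}
\label{lem:split}
Suppose that $|\langle Z,F\rangle_\omega|^2\le\delta\,\|Z\|_\omega^2\|F\|_\omega^2$ for all outcomes outside a set of probability at most $\delta'$. Then
\[
|\langle Z,F\rangle|^2\le2(\delta+\delta')\,\|Z\|^2\|F\|^2 .
\]
\end{lemma}

\pf
By the Cauchy-Schwarz inequality, the exceptional outcomes contribute at most $\sqrt{\delta'}\,\|Z\|\|F\|$ to $|\langle Z,F\rangle|$. The others contribute at most $\sqrt{\delta}\,\|Z\|\|F\|$.
\qed

\section{Series of Linear Order on the Triangular Lattice}
\label{sec:tri}

In this Section we prove Theorem \ref{thm:affine}. The powers $x_i^d$ required by Lemma \ref{lem:affine} will come from long paths attached to the ports of a selector. For $\rho$ to be small, the paths in use must fill a substantial part of the lattice. However, a given selector receives the values $z^*$ only with a tiny probability. We therefore let many selectors share the same long paths, through a grid that can be set \emph{after} a successful selector has been found.

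\subsection{Cells}

Given $C$, fix $\ell\ge2$ such that
\begin{equation}
(3/4)^\ell\,(16e^3C\ell)^2\le1/2 ,
\label{ell}
\end{equation}
and fix $\Gamma_\ell$ and $z^*$. Using coefficient norms, put
\begin{equation}
\varepsilon=\min_{v}\ \frac{\|g_v(z^*,\cdot)\|^2}{\|g_v\|^2\,\prod_a(1+|z_a^*|^2)} .
\label{eps}
\end{equation}
By Eq.~(\ref{selector}), $\varepsilon>0$. Fix $M$ with $(1-\varepsilon)^M\le1/4$. A \emph{cell} is the following subgraph of the triangular lattice.

Place $M$ translates of $\Gamma_\ell$ side by side, at distances at least $5$, and continue their ports upwards as $M\ell$ vertical lines. Starting $5$ steps above the selectors, draw $\ell$ horizontal lines with spacing $5$, each crossing all the vertical ones. At every crossing $O$, with neighbors $E,N,W,S$, add the two diagonal edges $EN$ and $WS$. We call these five vertices a \emph{junction}. The vertical lines end three steps above the last crossing, and the horizontal lines begin three steps to the left of the first one.

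To the right of the grid, stack $\ell$ disjoint $q\times q$ squares of sites. Continue the horizontal lines by disjoint lattice paths to corners of these squares, one line to each square, and let each line snake through all the sites of its square. The selectors and the grid do not depend on $q$, and the connecting paths need only $O(\ell)$ columns. Hence for a large even $q$ the cell fits in a rectangle of $2q\times\ell q$ sites. Fix such a $q$ with $d=q^2/2\ge10$. The rectangle has $4\ell d$ sites, so for large $n$ the box contains
\begin{equation}
n_c\ge n/(8\ell d)
\label{cells}
\end{equation}
disjoint cells.

The junctions cut the lines into \emph{segments}. The lowest segment of a vertical line begins with a port. The last segment of a horizontal line, which contains the snake, is called \emph{long}. We fix most of the weights as follows.
\begin{itemize}
\item Edges outside the cells have $t_e=0$, and sites outside the cells have $w_a=1$.
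\item The monomer weights $z,y$ inside the selectors remain variables. The free ends of the lines have $w_a=1$, and all other sites of the cells have $w_a=0$.
\item On each segment that is not long, one edge keeps its variable $t_e$. On each long segment, the $d$ odd-numbered edges of the snake keep their variables. All other edges of the cells have $t_e=1$.
\end{itemize}
From now on $Z$ and $F$ denote the polynomials so obtained. We still have $F\in{\cal A}(r,m)$ with $m=\lfloor Cn\rfloor$, and Eq.~(\ref{within}) still holds by continuity.

Occupied and empty edges alternate along a segment, so a segment has two states. A junction has five sites and no monomers, so an odd number of its four outgoing edges must be occupied. Each such choice has exactly one completion. Indeed, if three outgoing edges are occupied, $O$ is matched to the remaining neighbor. If only the edge at $E$ is occupied, the completion is $\{ON,WS\}$, and the other cases are symmetric. Thus a junction imposes a parity constraint, with unit weight, on the states of four segments.

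Let $t_\varsigma$ be the product of the variables on a segment $\varsigma$. Label the state of $\varsigma$ by $\tau_\varsigma=1$ if the edges carrying these variables are occupied, and by $\tau_\varsigma=0$ otherwise. Then
\begin{equation}
Z=\sum_{\tau}\ \prod_{\varsigma}t_\varsigma^{\kappa\tau_\varsigma}\ \prod_{{\rm selectors}\ j}g_{v_j(\tau)}\big(z^{(j)},y^{(j)}\big),
\label{Zcells}
\end{equation}
where $\tau$ runs over the solutions of the parity constraints, and $v_j(\tau)$ is the resulting state of the ports of selector $j$.

\subsection{From Values to Coefficients}

The Newton polytope of $F$, i.e. the convex hull of its exponent vectors, is contained in that of $Z$. Otherwise there is a linear functional $h$ whose maximum over the exponents of $F$ is attained once and exceeds its maximum over the exponents of $Z$. Setting the $i$-th variable equal to $T^{h_i}$ and letting $T\to\infty$ would contradict $|F|\le KZ$.

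It follows that in every monomial of $F$ the $d$ variables of a long segment have equal exponents. Hence $F$ is a polynomial in $z$, $y$ and the $t_\varsigma$, of degree at most one in each $z$ and $y$, and at most $\kappa$ in each $t_\varsigma$. Let $F^\flat$ be the part of $F$ in which every $t_\varsigma$ has exponent $0$ or $\kappa$. For $\kappa=1$ it is $F$ itself.

The exponent vectors of $Z$ and of $F^\flat$ are corners of one rectangular box. So every monomial of $F^\flat$ occurs in $Z$, and every monomial of $Z$ is a vertex of its Newton polytope. Choose $h$ to be maximal at this vertex only. Then $F/Z$ tends to the ratio of the two coefficients as $T\to\infty$. Thus each coefficient of $F^\flat$ is within a factor $K$ of the corresponding coefficient of $Z$. In the coefficient product this gives ${\rm Re}\,\langle Z,F^\flat\rangle\ge\|Z\|^2/K$ and $0<\|F^\flat\|\le K\|Z\|$, whence
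\begin{equation}
|\langle Z,F^\flat\rangle|^2\ge K^{-4}\,\|Z\|^2\|F^\flat\|^2 .
\label{corr}
\end{equation}

\subsection{Choice of the Selectors and of the Routes}

We split the coefficient product in two stages. In the first stage we use, for every variable $z_a$, the identity
\begin{equation}
\|\alpha+\beta z_a\|^2=|\alpha|^2+|\beta|^2
=\frac{|\alpha+\beta z_a^*|^2}{1+|z_a^*|^2}+\frac{|\beta-\overline{z_a^*}\,\alpha|^2}{1+|z_a^*|^2},
\label{stage1}
\end{equation}
and expand the tensor product. A selector \emph{succeeds} if the first summand is taken for all its variables $z_a$. A cell is \emph{ready} if one of its selectors succeeds.

Terms of Eq.~(\ref{Zcells}) with different $\tau$ are orthogonal for each of the resulting forms, and each term is a product over the selectors. The distribution of outcomes is therefore a mixture, over $\tau$, of distributions in which the selectors are independent. By Eq.~(\ref{eps}), in each of these a selector succeeds with probability at least $\varepsilon$, and so a cell is ready with probability at least $3/4$. Put $k=\lceil n_c/2\rceil$. By Hoeffding's inequality, fewer than $k$ cells are ready with probability at most
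\begin{equation}
\delta'=e^{-n_c/8}.
\label{bad}
\end{equation}

Consider an outcome with at least $k$ ready cells. Choose $k$ of them, and one successful selector in each. From the $i$-th port of a chosen selector, counted from the left, go up to the $i$-th horizontal line, counted from the top. Then follow that line to the right, through its long segment. These $s=\ell k$ \emph{routes} have no junction in common.

In the second stage we split the form according to the exponents of the variables $y$ of the selectors not chosen, and of the $t_\varsigma$ of the segments off the routes. For $Z$ and $F^\flat$ only the exponents $0,1$ of $y$ and $0,\kappa$ of $t_\varsigma$ occur. A final outcome $\omega$ thus determines a linear map $F\mapsto F_\omega$, which applies the functionals chosen in Eq.~(\ref{stage1}) and extracts lowest or highest coefficients. This map is a reduction, so $F_\omega\in{\cal A}(r,m)$. It commutes with $\flat$, and $\langle Z,F^\flat\rangle_\omega$ is the coefficient product of $Z_\omega$ and $F^\flat_\omega$.

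The outcome fixes the states of all the segments off the routes. At a junction on a route, two of the four segments are fixed, and the parity constraint makes the states of the other two determine each other. Each route therefore has two states, in one-to-one correspondence with the states of its port and with those of its long segment. The other junctions and the other selectors contribute constants, possibly zero. By Eq.~(\ref{selector}), $Z_\omega$ has the form required of $Y$ in Lemma \ref{lem:overlap}.

It remains to bound $R_k(F^\flat_\omega)$. Fixing exponents of the $t_\varsigma$ at the extreme values $0$ or $\kappa$ selects a face, possibly empty, of the Newton polytope of $Z$. The monomials of $F$ that contribute to $F_\omega$ lie in this face. At the vertices of the face, and hence on all of it, the exponent of each $t_\varsigma$ on a route is a fixed affine function of the exponent on the long segment of that route. Now set all $d$ variables on the long segment of route $i$ equal to $x_i$, and set the other variables on the routes equal to $1$. By what was just said, no two monomials of $F_\omega$ are merged, so $R_k$ is unchanged. The resulting polynomial belongs to ${\cal A}(r,m)$, and its exponents in $x_1,\dots,x_s$ are divisible by $d$.

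By Eq.~(\ref{cells}), $m\le Cn\le16C\ell\,dk$. Passing from $F_\omega$ to $F_\omega^\flat$ only deletes columns of the coefficient matrix. Lemma \ref{lem:affine} with $\rho=16C\ell$ and Eq.~(\ref{ell}) give
\[
2^{-\ell k}R_k(F_\omega^\flat)\le2^{-\ell k}R_k(F_\omega)\le2r\Big[(3/4)^\ell(16e^3C\ell)^2\Big]^k\le2r\,2^{-k}.
\]
Combining Lemmas \ref{lem:overlap} and \ref{lem:split} with Eqs.~(\ref{corr}) and (\ref{bad}), we obtain
\[
K^{-4}\le4r\,2^{-n_c/2}+2e^{-n_c/8}.
\]
Since $r\ge1$, and $\ell$ and $d$ depend only on $C$, Eq.~(\ref{cells}) completes the proof of Theorem \ref{thm:affine}.

The diagonal edges were used only at the junctions. For an exact identity $F=Z$ no junctions are needed. One attaches the long paths directly to the ports of a single selector in each cell and substitutes $z=z^*$. Then $R_k=2^{\ell k}$, with $k$ the number of cells, and Lemma \ref{lem:affine} gives $r\ge e^{cn}$ on the square lattice as well.

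\section{Site-Local Series at Random Monomer Weights}
\label{sec:random}

We turn to Theorem \ref{thm:local}. Lemma \ref{lem:local} does not involve the order of the terms, so neither long paths nor junctions are needed. On the other hand, we can no longer delete edges by setting their weights to zero.

All polynomials in this Section have degree at most one in each variable. The product $\langle F,F'\rangle=\mathbb E\,\overline FF'$ is a tensor product of the positive definite one-site forms
\begin{equation}
\mathbb E|\alpha+\beta w_a|^2=|\alpha+\beta\mu|^2+\sigma^2|\beta|^2 .
\label{site}
\end{equation}
Applied to $Z$, the first functional on the right sets $w_a=\mu$, and the second deletes the site $a$.

Take $\ell=10$, so that $(e\ell)^2/2^\ell<3/4$. Let $\Gamma$ be the selector together with the outer ends of its ports, and call the monomer weights of these ends $x_1,\dots,x_\ell$. At $z=z^*$ the partition function of $\Gamma$ is
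\begin{equation}
\lambda\sum_{v}y_v\prod_{i=1}^\ell x_i^{1-v_i}.
\label{block}
\end{equation}
The \emph{fence} of a copy of $\Gamma$ in $\mathbb Z^\nu$ is the set of outside sites adjacent to it. For large $n$ the box contains $n_c\ge c_1n$ induced copies of $\Gamma$ which, taken together with their fences, are disjoint. Here $c_1>0$ depends only on $\nu$.

In the first stage we expand Eq.~(\ref{site}) at all the sites outside the copies. A copy is \emph{isolated} if the second summand is taken on its whole fence. The distribution of outcomes is a marginal of the one obtained by expanding at all sites. In the latter, the set $S$ of deleted sites has probability proportional to $\sigma^{2|S|}Z({\cal G}\setminus S)^2$, with all monomer weights equal to $\mu$. For any induced subgraph ${\cal G}'$ and any $a\in{\cal G}'$,
\[
Z({\cal G}')=\mu Z({\cal G}'\setminus a)+\sum_{b\sim a}Z({\cal G}'\setminus\{a,b\})\le(\mu+2\nu/\mu)\,Z({\cal G}'\setminus a).
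\]
Hence, whatever happens at the other sites, $a$ is deleted with conditional probability at least
\[
p_0=\frac{\sigma^2}{\sigma^2+(\mu+2\nu/\mu)^2}.
\]
If a fence has $f$ sites, the number of isolated copies dominates a binomial variable with parameters $n_c$ and $p_0^f$.

In the second stage we split the forms on the isolated copies. Since the form (\ref{site}) is positive definite, there is a fixed $\varepsilon_0>0$ such that it equals a positive semidefinite remainder plus
\[
\varepsilon_0|\alpha+\beta z_a^*|^2\quad\mbox{at a site with variable }z_a,\qquad
\varepsilon_0(|\alpha|^2+|\beta|^2)\quad\mbox{at a site with variable }y_u\mbox{ or }x_i .
\]
An isolated copy \emph{succeeds} if the displayed summand is taken at all its sites. After the first stage, the partition function of each isolated copy is a separate factor of $Z$. The isolated copies therefore succeed independently, with a fixed probability $\varepsilon_1$, which is positive because the polynomial (\ref{block}) is nonzero. Put $p_1=p_0^f\varepsilon_1$ and $k=\lceil p_1n_c/2\rceil$. By the Chernoff bound, there are fewer than $k$ successes with probability at most $e^{-p_1n_c/8}$.

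Given an outcome with at least $k$ successes, choose $k$ successful copies. At every site outside them, split the current one-site form into forms of rank one. Each of these is the squared modulus of a functional (\ref{reduction}). Up to a positive constant, a final form $\langle Z,F\rangle_\omega$ is then the coefficient product of reductions $Z_\omega$ and $F_\omega$, which are polynomials in the variables $y,x$ of the chosen copies. The polynomial $Z_\omega$ is a multiple of the product of $k$ copies of (\ref{block}), and $F_\omega\in{\cal L}(r)$. Lemma \ref{lem:local} with $s=\ell k$ gives $2^{-\ell k}R_k(F_\omega)\le r(3/4)^k$. By Lemmas \ref{lem:overlap} and \ref{lem:split},
\[
\big|\mathbb E\,ZF\big|^2\le2\Big(r\,(3/4)^{p_1n_c/2}+e^{-p_1n_c/8}\Big)\,\mathbb EZ^2\;\mathbb E|F|^2 .
\]
Since $n_c\ge c_1n$, this proves Theorem \ref{thm:local}.

\section{Summary and Conclusions}
\label{sec:sum}

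We have shown that the exponential length of the series (\ref{CCseries}) is not a defect of those particular formulas. On the triangular lattice it is shared by every series of determinants or Pfaffians of linear order, with affine entries, that approximates the MD model at all positive weights, even within a subexponential factor. For site-local terms it persists on the square and hypercubic lattices, for matrices of any order and for arbitrarily weak disorder in the monomer weights. Several questions are not answered by our arguments.

\begin{itemize}
\item Theorem \ref{thm:affine} uses the triangles of the lattice, and it uses weights that are arbitrarily large or small. We do not know whether its approximate statement holds on the square lattice, or for weights confined to a compact interval.

\item Some restriction on the order is necessary in Theorem \ref{thm:affine}, since every polynomial is a single determinant of large enough order. An extension to all polynomial orders would imply Valiant's conjecture on the permanent and the determinant. Orders $n^{1+\delta}$ with small $\delta$ may be accessible with a more economical preparation of the selectors.

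\item Our constants $c$ are extremely small. The true growth rate of the shortest series, and its dependence on the monomer density, are unknown.

\item In the Belief Propagation gauge the matrices depend on the weights nonlinearly and nonlocally. It would be interesting to know whether such a dependence can make a determinant series short.
\end{itemize}

\appendix

\section{Construction of the Selector}
\label{sec:app}

Here we prove Lemma \ref{lem:selector}. Regard the MD model with unit dimer weights as a tensor network whose indices are the occupations of the edges. A vertex of weight $w$ contributes $w$ if none of its edges is occupied, $1$ if exactly one is, and $0$ otherwise.

\emph{Paths.} A vertex of degree two contributes the matrix
\[
T(w)=\begin{pmatrix}w&1\\1&0\end{pmatrix},\qquad\mbox{and}\qquad
T(a)T(b)T(c)=\begin{pmatrix}abc+a+c&ab+1\\bc+1&b\end{pmatrix}.
\]
Every matrix $A$ with $\det A=-1$ and $A_{22}\ne0$ is such a triple product: take $b=A_{22}$, $a=(A_{12}-1)/b$ and $c=(A_{21}-1)/b$. For invertible $A$, the lower right element of $T(w)^{-1}A$ is $A_{12}-wA_{22}$, which vanishes for at most one $w$. Hence, for every $j\ge4$, every invertible complex matrix is a nonzero multiple of some product $T(w_1)\cdots T(w_j)$. Indeed, choose the first $j-4$ weights freely, use the next to make the lower right element nonzero, and rescale to fix the determinant.

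It is therefore enough to construct a planar network with vertices of degree at most three, in which every edge, including the ports, carries an invertible matrix of our choice. Any subdivision with at least four inner vertices on each edge realizes this network up to a nonzero constant. In particular, an edge may carry the negation $T(0)$.

\emph{Constraints.} A vertex of degree three and weight zero requires that exactly one of three bits be $1$. From it we obtain the following tensors.
\begin{enumerate}
\item \emph{Exactly one of many.} If two of the bits at such a vertex are $b_1,b_2$, then $b_1+b_2\le1$, and the negation of the third bit is $b_1+b_2$. Feed this sum and $b_3$ to the next vertex, and so on, giving the last two bits to the last vertex. The chain requires that exactly one of the $b_i$ be $1$.

\item \emph{Parity.} A triangle of such vertices is the indicator that the sum of the three outer bits is odd. One negation turns it into the relation $b_3=b_1\oplus b_2$.

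\item \emph{Copying.} Apply the matrix $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to each leg of the last relation. The result is four times the indicator of $b_1=b_2=b_3$. A tree of these tensors makes any number of copies of a bit.

\item \emph{Crossing.} Let $b_1$ arrive on the left and $b_2$ on the right. Copy both, form $b=b_1\oplus b_2$ from the two inner copies, and copy $b$. Output $b_1\oplus b=b_2$ on the left and $b_2\oplus b=b_1$ on the right. This standard planar circuit replaces a crossing of two edges.
\end{enumerate}

\emph{The network.} Introduce a bit $b_u$ for each $u\in\{0,1\}^\ell$, and require that exactly one of these bits be $1$. Connect a copy of $b_u$, through a negation, to a marked vertex of degree one and weight $y_u$. This gives the factor $y_u^{b_u}$. For all $u$ and $i$, join a copy of $b_u$ to a copy of the port bit $v_i$ by an edge whose matrix is $0$ when $b_u=1$ and $v_i\ne u_i$, and $1$ otherwise. This matrix has three ones and one zero, so it is invertible. For given $v$, the only surviving assignment has $b_v=1$. The value of the network is thus $y_v$ times a nonzero constant independent of $v$.

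Draw the network with the ports on the outer face, and replace the crossings as above. A plane graph of maximum degree at most four can be drawn in $\mathbb Z^2$, with the same embedding, so that its edges are internally disjoint lattice paths \cite{Tam}. After refining the grid, extend the ports through the outer face to a horizontal line above the rest of the drawing. Finally, dilate the drawing by a factor of $5$. The result is an induced subgraph of $\mathbb Z^2$, each edge of the network has at least four inner vertices, and the ends of the ports are at distances at least $5$. Choosing the monomer weights along the paths as in the first step gives Eq.~(\ref{selector}).

\end{document}
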